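# A short proof of the divergence rate bound for the nonparametric likelihood ratio test in Gaussian mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the nonparametric likelihood ratio test (NPLRT) of the standard normal density against Gaussian location mixtures with mixing distribution on $[-M_n,M_n]$. Jiang and Zhang (2019) showed that the statistic is $O_P(M_n^2)$ under the null when $M_n^2\le a_0\log n$ with $a_0<1/\log 9$. We give a self-contained proof of about one page, based on an inequality between two derivatives of the square root of the likelihood ratio. It shows that the mean of the statistic is at most $\pi(2+9M_n^2/4)$ for every $n$ and every $M_n$. We also reprove their lower bound. A further argument shows that the unrestricted statistic diverges at the exact rate $\sqrt{\log n}$.

*Keywords:* Gaussian mixtures; Hellinger distance; Hermite polynomials; likelihood ratio test; rate of divergence

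## 1. Introduction

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. A distribution $G$ on $\mathbb R$ generates the location mixture
$$f_G(x)=\int\varphi(x-u)\,dG(u).$$
For $M>0$ put $\mathscr F(M)=\{f_G:G([-M,M])=1\}$, and let $\mathscr F(\infty)$ consist of all such mixtures. Given observations $X_1,\dots,X_n$, the NPLRT of $\varphi$ against $\mathscr F(M)$ rejects for large values of
$$\Lambda_n(M)=\sup_{f\in\mathscr F(M)}\ell_n(f),\qquad \ell_n(f)=\sum_{i=1}^n\log\frac{f(X_i)}{\varphi(X_i)}.$$
Since $\varphi\in\mathscr F(M)$, the statistic is nonnegative. We always work under the null, so the $X_i$ are independent $N(0,1)$ variables.

How large is $\Lambda_n(M)$? Hartigan [6] found that it diverges when the support is unbounded. For fixed $M$, Azaïs, Gassiat and Mercadier [1] obtained its limit distribution, and Zhang and Volgushev [15] treated general finitely supported nulls. Jiang and Zhang [8] proved that $\Lambda_n(\infty)=O_P((\log n)^2)$. They later established the following bound, the main result of [9].

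**Theorem 1** (Jiang and Zhang [9], Theorem 3). *Let $M_n$ be bounded away from zero, and suppose that $M_n\le\sqrt{a_0\log n}$ with $a_0<1/\log9$. Then*
$$\Lambda_n(M_n)=O_P(M_n^2\wedge\log n).$$

Their proof first reduces $\mathscr F(M_n)$ to a finite net, using entropy bounds and the Hellinger rate of the maximum likelihood estimator. It then controls the quadratic term of the log-likelihood on this net. That step uses fourth moments of Hermite polynomials, a comparison of the Hellinger and $\chi^2$ distances, truncation and Bernstein's inequality. Recent local entropy estimates have improved the Hellinger rate; see Chen and Wu [3], Wang and Li [14], and the work of Hundrieser and Manole described in [14]. These results allow a general true mixture, but they retain a logarithmic factor even for fixed $M$.

We prove Theorem 1 without any of these tools and without an upper restriction on $M_n$. Beyond calculus, we use only the standard properties of the Hermite basis. Three ideas are borrowed.

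- The Hellinger inequality (3.2) is classical (see van de Geer [12]). Gassiat and van Handel [5] used it to bound likelihood ratios by normalized empirical processes; see also Gassiat [4].
- Hermite expansions were applied to this problem in [1] and [9], where the function expanded is $f/\varphi$.
- The weighted Cauchy–Schwarz step (3.3) is the usual treatment of elliptical classes (van der Vaart and Wellner [13], Section 2.13).

Our contribution is to expand $\sqrt{f/\varphi}-1$ instead, and to confine its coefficients to an ellipsoid by a pointwise differential inequality.

We write $\mathbb Pr=\int r\varphi\,dx$, $\|r\|^2=\mathbb Pr^2$, $\mathbb P_nr=n^{-1}\sum_ir(X_i)$ and $\nu_n=\sqrt n(\mathbb P_n-\mathbb P)$. The symbols $P$ and $E$ refer to the sample. Also, $x\wedge y=\min(x,y)$, $x_+=\max(x,0)$, and $C$ denotes an absolute constant that may change from line to line.

Section 2 states two lemmas, from which Section 3 derives the upper bound. Section 4 treats the lower bound and Section 5 the exact rate; neither is needed for Theorem 1. Section 6 contains the deferred proofs.

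## 2. The Hermite expansion of the root likelihood ratio

Let $H_k=(-1)^k\varphi^{(k)}/\varphi$ be the Hermite polynomials. The functions $e_k=H_k/\sqrt{k!}$, $k\ge0$, form an orthonormal basis of $L_2(\mathbb P)$. They satisfy $e_0=1$ and
$$e_k'=\sqrt k\,e_{k-1},\qquad (e_{k-1}\varphi)'=-\sqrt k\,e_k\varphi,\qquad k\ge1.\tag{2.1}$$
For $M<\infty$ and $f=f_G\in\mathscr F(M)$, define
$$g(x)=\frac{f(x)}{\varphi(x)}=\int e^{ux-u^2/2}\,dG(u),\qquad h=\sqrt g-1,\qquad c_k=\mathbb P(he_k).\tag{2.2}$$
Clearly $|g'''|\le Mg''$. The key observation is that such an inequality survives taking the square root.

**Lemma 1.** *For every $f\in\mathscr F(M)$ and every $x$,*
$$|h'''(x)|\le\tfrac32M\,h''(x).$$

By Parseval's identity, this forces the coefficients of $h$ to concentrate on degrees $O(1+M^2)$, however small $\|h\|$ may be.

**Lemma 2.** *Let $m=2+9M^2/4$. For every $f\in\mathscr F(M)$, the series $\sum_kc_ke_k(x)$ converges to $h(x)$ at every $x$, and*
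$$\sum_{k\ge0}k^2c_k^2\le m^2\|h\|^2.\tag{2.3}$$

Both lemmas are proved at the start of Section 6.

## 3. Upper bound for the divergence rate

**Theorem 2.** *For all $n\ge1$ and $0<M<\infty$,*
$$E\Lambda_n(M)\le\pi\left(2+\tfrac94M^2\right).\tag{3.1}$$
*Moreover, $\Lambda_n(M_n)=O_P(M_n^2\wedge\log n)$ for every sequence $M_n\in(0,\infty]$ bounded away from zero. In particular, Theorem 1 holds.*

**Proof of Theorem 2.** Let $f\in\mathscr F(M)$. Since $\mathbb P(1+h)^2=1$, we have $2\mathbb Ph=-\|h\|^2$. Hence
$$\ell_n(f)=2n\mathbb P_n\log(1+h)\le2n\mathbb P_nh=2\sqrt n\,\nu_nh-n\|h\|^2.\tag{3.2}$$
Lemma 2 gives $\nu_nh=\sum_{k\ge1}c_k\,\nu_ne_k$ and $\sum_k(m^2+k^2)c_k^2\le2m^2\|h\|^2$. By the Cauchy–Schwarz inequality,
$$(\nu_nh)^2\le W\|h\|^2,\qquad\text{where}\quad W=\sum_{k\ge1}\frac{2m^2}{m^2+k^2}(\nu_ne_k)^2.\tag{3.3}$$
The variable $W$ does not depend on $f$. As $E(\nu_ne_k)^2=1$,
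$$EW\le\int_0^\infty\frac{2m^2}{m^2+s^2}\,ds=\pi m.$$
Combining (3.2) and (3.3), we obtain
$$\ell_n(f)\le2\sqrt{nW}\,\|h\|-n\|h\|^2\le W\tag{3.4}$$
for all $f\in\mathscr F(M)$. This proves (3.1), and Markov's inequality gives $\Lambda_n(M_n)=O_P(M_n^2)$. Theorem 1 is already established at this point.

To cover larger $M_n$, put
$$t=\sqrt{2\log n},\qquad A_n=\Big\{\max_i|X_i|\le t\Big\}.\tag{3.5}$$
Then $P(A_n^c)\le2n\Phi(-t)\le1/t\to0$. On $A_n$, moving the mass of $G$ outside $[-t,t]$ to the nearer endpoint decreases none of the values $f_G(X_i)$. This familiar observation (see Lindsay [10]) shows that $\Lambda_n(M_n)\le\Lambda_n(\infty)=\Lambda_n(t)$ on $A_n$. By (3.1), $\Lambda_n(t)=O_P(\log n)$. □

**Remark 1.** When $\ell_n$ is expanded in $f/\varphi-1$, the quadratic term is random and must be bounded below uniformly in $f$. This is the source of most of the work in [9], and of the constant $\log9$. The resulting inequality on the net, condition (3.2) of that paper, is recorded in its Theorem 3 as the step leading to the rate. We neither use nor reprove this auxiliary condition, because our quadratic term $n\|h\|^2$ is deterministic.

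**Remark 2.** The requirement that $M_n$ stay away from zero is implicit in [9], where the interest is in $M_n\to\infty$. It cannot simply be dropped. If $M_n=n^{-1/4}$, the point mass at the sample mean $\bar X$ is admissible with probability tending to one. Then $2\Lambda_n(M_n)\ge n\bar X^2\sim\chi_1^2$, so the statistic is not $O_P(M_n^2)$.

## 4. Lower bound for the divergence rate

For completeness we also prove the lower bound of Jiang and Zhang ([9], Theorem 4), which is the case $M_n=\sqrt{c_0\log n}$ below. The construction is essentially theirs, with weights that go back to Bickel and Chernoff [2] and Liu and Shao [11]. We finish it with a second moment argument.

**Theorem 3.** *There is an absolute constant $c>0$ such that, whenever $M_n\to\infty$,*
$$P\big\{\Lambda_n(M_n)\ge c\,(M_n\wedge\sqrt{\log n})\big\}\to1.$$

**Proof of Theorem 3.** Let $J=\lfloor M_n\wedge\frac13\sqrt{\log n}\rfloor$ and $z_j(x)=e^{jx-j^2}-e^{-j^2/2}$ for $1\le j\le J$. Then
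$$\mathbb Pz_j=0,\qquad\mathbb Pz_jz_k=e^{-(j-k)^2/2}-e^{-(j^2+k^2)/2},\qquad\mathbb Pz_j^4\le e^{4j^2}+1\le2n^{4/9}.\tag{4.1}$$
By Lyapunov's theorem, $(\nu_nz_j,\nu_nz_k)$ converges in law to $N(0,I_2)$ along every sequence of pairs with $j\wedge k\wedge|j-k|\ge\sqrt J$. All but $o(J^2)$ pairs are of this kind. Let $B=\{j\le J:\nu_nz_j>1\}$ and $p=\Phi(-1)$. The first two moments of $|B|/J$ therefore tend to $p$ and $p^2$, so $|B|/J\to p$ in probability.

Set $\tau=p/6$. Let $G$ put mass $\tau n^{-1/2}e^{-j^2/2}$ at each $j\in B$, and the remaining mass, which exceeds $1/2$, at zero. Then
$$f_G/\varphi=1+\tau n^{-1/2}\sum_{j\in B}z_j\ge1/2.$$
Since $\log(1+y)\ge y-y^2$ for $y\ge-1/2$,
$$\Lambda_n(M_n)\ge\ell_n(f_G)\ge\tau|B|-\tau^2\sum_{j,k\le J}|\mathbb P_nz_jz_k|.$$
By (4.1), $\sum_{j,k}|\mathbb Pz_jz_k|\le3J$ and
$$E\sum_{j,k}|(\mathbb P_n-\mathbb P)z_jz_k|\le J^2(2n^{-5/9})^{1/2}\to0.$$
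Thus $\Lambda_n(M_n)\ge\{\tau p-3\tau^2-o_P(1)\}J=\{p^2/12-o_P(1)\}J$. □

## 5. Discussion

### 5.1. The exact rate

Jiang and Zhang ([9], Remark 2) left open where the true rate lies between $\sqrt{\log n}$ and $\log n$. The method of Section 3 can be refined to decide this. To our knowledge the result is new.

**Theorem 4.** *We have $\Lambda_n(\infty)=O_P(\sqrt{\log n})$. Hence, by Theorem 3, $\Lambda_n(M_n)$ has exact order $\sqrt{\log n}$ in probability whenever $\sqrt{c_0\log n}\le M_n\le\infty$ for some $c_0>0$.*

The reason for the improvement is as follows. With $t$ as in (3.5), Lemma 2 permits $\sqrt f-\sqrt\varphi$ to vary on the scale $1/t$ throughout $[-t,t]$, which amounts to about $t^2$ degrees of freedom. For mixtures with $\ell_n(f)\ge0$, the proof in Section 6 shows that the scale is of order one in the mean square sense, except near $\pm t$. Only about $t$ degrees of freedom remain.

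### 5.2. Hellinger risk

The convergence rate of the maximum likelihood estimator is an input to the proof in [9]. Here its null version is a consequence. If $\hat f_n\in\mathscr F(M)$ satisfies $\ell_n(\hat f_n)\ge0$, then (3.4) gives $n\|h\|^2\le4W$ for the corresponding $h$. Therefore
$$E\int\Big(\sqrt{\hat f_n}-\sqrt\varphi\Big)^2dx\le\frac{\pi(8+9M^2)}{n}.$$

## 6. Proofs

**Proof of Lemma 1.** Fix $x$. Let $U$ have the distribution $e^{ux-u^2/2}\,dG(u)/g(x)$ on $[-M,M]$, with expectation $E_x$. The first three derivatives of $\log g$ at $x$ are the cumulants
$$\mu=E_xU,\qquad v=E_x(U-\mu)^2,\qquad w=E_x(U-\mu)^3.$$
Differentiating $1+h=\exp(\frac12\log g)$ gives
$$h'=\sqrt g\,\frac\mu2,\qquad h''=\sqrt g\Big(\frac v2+\frac{\mu^2}4\Big),\qquad h'''=\sqrt g\Big(\frac{w+\frac32\mu v}2+\frac{\mu^3}8\Big).\tag{6.1}$$
The lemma follows because $|\mu|\le M$ and
$$|w+\tfrac32\mu v|=\big|E_x\{(U-\mu)^2(U+\mu/2)\}\big|\le\tfrac32Mv.\qquad\square$$

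**Proof of Lemma 2.** By (6.1), $h$ and its first three derivatives are $O(e^{M|x|/2})$. Integration by parts with (2.1) therefore shows that the Hermite series of $h'$, $h''$ and $h'''$ are the termwise derivatives of $\sum_kc_ke_k$. In particular, the partial sums and their derivatives converge to $h$ and $h'$ in $L_2$ on each bounded interval. Hence the partial sums converge to $h$ uniformly there.

By Parseval's identity and Lemma 1,
$$\sum_kk(k-1)(k-2)c_k^2=\|h'''\|^2\le(m-2)\|h''\|^2=(m-2)\sum_kk(k-1)c_k^2.$$
That is, $\sum_kk(k-1)(k-m)c_k^2\le0$. For every $k\ge0$,
$$2k(k-1)(k-m)-(m-1)(k^2-m^2)=(k-m)^2(2k+m-1)\ge0.$$
Multiplying by $c_k^2$ and summing gives $\sum_k(k^2-m^2)c_k^2\le0$, which is (2.3). □

The proof of Theorems 1 and 2 is now complete. The remainder of this section concerns only the exact rate.

**Proof of Theorem 4.** Let $n$ be large, take $t$ and $A_n$ from (3.5), and apply Section 3 with $M=t$. It suffices to bound $\Lambda_n(t)$. Let $\mathscr H_n$ be the set of functions $h$ in (2.2) with $f\in\mathscr F(t)$ and $\|h\|\le t^2/\sqrt n$.

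By (3.4), $\ell_n(f)\ge0$ implies $n\|h\|^2\le4W=O_P(t^2)$. With probability tending to one, all such $h$ belong to $\mathscr H_n$. In view of (3.2), it is enough to prove
$$(\nu_nh)^2\le O_P(t)\,\|h\|^2\quad\text{uniformly over }h\in\mathscr H_n.\tag{6.2}$$
Fix $h\in\mathscr H_n$ and put $F=h\sqrt\varphi$. By (2.3) and the Cauchy–Schwarz inequality,
$$\|h'\|^2=\sum_kkc_k^2\le m\|h\|^2\le4t^2\|h\|^2.\tag{6.3}$$

*Step 1: $h$ is small on $[-t+1,t-1]$.* We have $F'=(h'-xh/2)\sqrt\varphi$. So (6.3) gives, for $|x|\le t$,
$$F^2(x)\le\frac1{2t}\int_{-t}^tF^2+2\int_{-t}^t|FF'|\le6t\|h\|^2\le6t^5/n.$$
Since $n\varphi(t-1)=e^{t-1/2}/\sqrt{2\pi}$, it follows for large $n$ that
$$|h(x)|\le1/t,\qquad|x|\le t-1.\tag{6.4}$$

*Step 2: an interior derivative bound.* We claim that
$$\int_{|x|\le t-2}(F')^2\,dx\le C\|h\|^2.\tag{6.5}$$
Each of the intervals $[-5,-4]$, $[-3,-2]$, $[2,3]$ and $[4,5]$ contains a point where $|h|\le C\|h\|$. By Lemma 1, $h$ is convex. Between the two middle points, $h'$ therefore lies between the slopes of the two outer chords. Hence $|h|+|h'|\le C\|h\|$ on $[-2,2]$, which settles that part of the integral.

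For the rest, Taylor's formula gives
$$2h+h^2=g-1=a+bx+x^2q(x),\qquad q(x)=\int_0^1(1-s)g''(sx)\,ds,$$
where $a=g(0)-1$ and $b=g'(0)$. The bounds just obtained at $x=0$ give $|a|+|b|\le C\|h\|$.

By (2.2), $q$ is a mixture of exponentials $e^{\theta x}$ with nonnegative weights. Each function $K(x)=e^{\theta x}\sqrt{\varphi(x)}$ satisfies
$$K(x)+|K'(x)|\le e^{|\theta-x/2|}K(x)\le e^{1/4}\{K(x+1)+K(x-1)\}.$$
The inequality between the outer terms passes to the mixture $q\sqrt\varphi$. Consequently, $R=x^2q\sqrt\varphi$ satisfies
$$|R'(x)|\le C\{R(x+1)+R(x-1)\},\qquad|x|\ge2.$$
Since $R=(2h+h^2-a-bx)\sqrt\varphi$, we obtain from (6.4) that
$$\int_{2\le|x|\le t-2}(R')^2\le C\int_{|x|\le t-1}R^2\le C\|h\|^2.$$
Finally, $2F=R+(a+bx)\sqrt\varphi-h^2\sqrt\varphi$, and (6.4) gives
$$|(h^2\sqrt\varphi)'|\le(2|h'|/t+|h|/2)\sqrt\varphi,\qquad|x|\le t-1.$$
Together with (6.3), these bounds prove (6.5).

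*Step 3: the interior part of $\nu_nh$.* Let $\chi(x)=1\wedge(t-2-|x|)_+$. Consider the orthonormal sine basis of $L_2[-t,t]$,
$$\psi_k(x)=t^{-1/2}\sin\{\omega_k(x+t)\},\qquad\omega_k=\frac{\pi k}{2t},\quad k\ge1,$$
extended by zero outside the interval. The function $\chi F$ is Lipschitz and vanishes at $\pm t$, so its expansion $\sum_kb_k\psi_k$ converges uniformly. By (6.5),
$$\sum_k(1+\omega_k^2)b_k^2=\int(\chi F)^2+\int\{(\chi F)'\}^2\le C\|h\|^2.$$
As in (3.3),
$$\{\nu_n(\chi h)\}^2\le C\|h\|^2\sum_{k\ge1}\frac{\{\nu_n(\psi_k/\sqrt\varphi)\}^2}{1+\omega_k^2}.$$
The last sum does not depend on $h$. Each numerator has mean at most $\int\psi_k^2=1$, so the sum has mean at most $\sum_{k\ge1}(1+\omega_k^2)^{-1}\le t$.

*Step 4: the outer part.* The function $r=(1-\chi)h$ vanishes for $|x|\le t-3$, and $\|r'\|\le3t\|h\|$ by (6.3). Let $\alpha_n(x)=\nu_n1_{(-\infty,x]}$. Integration by parts and the Cauchy–Schwarz inequality give
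$$(\nu_nr)^2=\Big(\int r'\alpha_n\,dx\Big)^2\le9t^2\|h\|^2\int_{|x|\ge t-3}\frac{\alpha_n^2}\varphi\,dx.$$
Because $E\alpha_n^2(x)\le\Phi(-|x|)\le\varphi(x)/|x|$, the part of the last integral over $t-3\le|x|\le t$ has mean at most $6/(t-3)$. On $A_n$ we have $\alpha_n^2(x)=n\Phi^2(-|x|)$ for $|x|>t$, so the remaining part is at most $2n\Phi(-t)/t^2\le t^{-3}$. The integral is thus $O_P(1/t)$, and it does not depend on $h$.

Steps 3 and 4 yield (6.2). □

## References

[1] Azaïs, J.-M., Gassiat, É. and Mercadier, C. (2009). The likelihood ratio test for general mixture models with or without structural parameter. *ESAIM Probab. Stat.* **13** 301–327.

[2] Bickel, P. and Chernoff, H. (1993). Asymptotic distribution of the likelihood ratio statistic in a prototypical non regular problem. In *Statistics and Probability: A Raghu Raj Bahadur Festschrift* 83–96. New Delhi: Wiley Eastern.

[3] Chen, J. and Wu, Y. (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

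[4] Gassiat, É. (2002). Likelihood ratio inequalities with applications to various mixtures. *Ann. Inst. Henri Poincaré Probab. Stat.* **38** 897–906.

[5] Gassiat, É. and van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory* **59** 1115–1128.

[6] Hartigan, J.A. (1985). A failure of likelihood asymptotics for normal mixtures. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II* 807–810. Belmont, CA: Wadsworth.

[7] Jiang, W. and Zhang, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

[8] Jiang, W. and Zhang, C.-H. (2016). Generalized likelihood ratio test for normal mixtures. *Statist. Sinica* **26** 955–978.

[9] Jiang, W. and Zhang, C.-H. (2019). Rate of divergence of the nonparametric likelihood ratio test for Gaussian mixtures. *Bernoulli* **25** 3400–3420.

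[10] Lindsay, B.G. (1995). *Mixture Models: Theory, Geometry, and Applications*. Hayward, CA: IMS.

[11] Liu, X. and Shao, Y. (2004). Asymptotics for the likelihood ratio test in a two-component normal mixture model. *J. Statist. Plann. Inference* **123** 61–81.

[12] van de Geer, S. (2000). *Empirical Processes in M-Estimation*. Cambridge: Cambridge Univ. Press.

[13] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. New York: Springer.

[14] Wang, X. and Li, Z. (2026). Sharp Hellinger risk of the multivariate Gaussian NPMLE. arXiv:2611.31728.

[15] Zhang, Y. and Volgushev, S. (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
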